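\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An Elementary Proof of the Convergence Rate of Robust Deep Neural Network Estimators for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} Wang and Cao gave a convergence rate for M-estimators of the location function of multi-dimensional functional data over sparse ReLU networks. We derive this rate from first principles. Since all subjects are observed on the same grid, the empirical risk is an average of convex functions of one variable, and each of them lies above a parabola up to a small random constant. No covering number, chaining or peeling is needed. The resulting bound holds in expectation, has no logarithmic factor, and uses one assumption fewer. The printed statement needs two provisos, which we show cannot be omitted: the target must obey the sup-norm bound imposed on the networks, and a loss that vanishes on a whole interval can add a term $n^{-2}$.

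\vspace{9pt}\noindent\textit{Key words and phrases:} Common design; Convex loss; Functional data analysis; M-estimators; Oracle inequality; ReLU networks.
\end{quotation}

\section{Introduction}

Suppose that $n$ random fields on $[0,1]^d$, such as brain images, are recorded with noise at the same $N$ points, and that their location function $f_0$ is to be recovered in the presence of outliers. The robust deep neural network (RDNN) estimator $\widehat f$ of Wang and Cao \cite{WC} minimizes a convex loss over a class of sparse ReLU networks. Their main result, Theorem~3.1, asserts that
\begin{equation}\label{EQ:WC}
\|\widehat f-f_0\|_N^2=O_p\left\{(nN^\nu)^{-\frac{\theta}{\theta+1}}\log^6(nN^\nu)\right\}.
\end{equation}
Here $\theta$ measures the smoothness of $f_0$ against its intrinsic dimension, and $\nu\ge0$ describes how the variance of the score decays with $N$.

Two lines of work surround this result. The first concerns neural network regression. Schmidt-Hieber \cite{SH} combined an approximation theorem for compositions of H\"older functions with an entropy bound for sparse networks, and \cite{WCS} obtained a least squares counterpart for functional data. Robust losses are treated in \cite{FGZ,DLX} and repeated measurements in \cite{YYZ}. In this literature the stochastic error is controlled through the complexity of the network class.

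The second line concerns splines. Cai and Yuan \cite{CY} showed for least squares that a common design gives a stochastic error of order $n^{-1}$, even without smoothing. This phenomenon is the starting point of our proof. The closest results for convex losses are due to Kalogridis and Van Aelst \cite{KV} for $d=1$ and to Kalogridis, Nagy and Cavazzutti \cite{KNC} for general $d$. They work under essentially the conditions on the loss used in \cite{WC}, with $\nu=0$, and rely on reproducing kernel Hilbert spaces and empirical processes.

This note makes three points. First, the stochastic error can be bounded one grid point at a time, by an argument that uses nothing about the function class except its boundedness. Where one would expect the supremum of an empirical process, there is a one-dimensional integral, whose expectation is found by Fubini's theorem. Second, a short construction from known ingredients supplies an approximating network in exactly the class of \cite{WC}. The proof therefore quotes no result on networks or empirical processes, and it removes the factor $\log^6$ from (\ref{EQ:WC}). Third, (\ref{EQ:WC}) is false as printed in two degenerate situations, described in Section~\ref{SEC:rate}. We prove it in all the others.

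We follow the arXiv text of \cite{WC}, which defers its proof to an appendix that it does not include. We have not seen the appendix of the journal version, so our comparison of methods is with the works listed above.

Section~\ref{SEC:model} recalls the model and the estimator. Section~\ref{SEC:main} states the assumptions and the results, and Section~\ref{SEC:discussion} comments on the reach of the method. The Appendix contains all proofs.

\section{The model and the estimator}\label{SEC:model}

\subsection{Functional data model}

The observations are
\[
Y_{ij}=f_0(\bX_j)+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,N,
\]
at fixed points $\bX_j\in[0,1]^d$. The error $\epsilon_{ij}$ includes both the deviation of the $i$-th field from $f_0$ and the measurement noise. The vectors $(\epsilon_{i1},\ldots,\epsilon_{iN})$ are independent and identically distributed, with arbitrary dependence inside each vector. The empirical norm is given by $\|f\|_N^2=N^{-1}\sum_jf(\bX_j)^2$.

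\subsection{The RDNN estimator}

Let $\sigma(x)=x_+$ act on each coordinate. A network with $L$ hidden layers of widths $p_1,\ldots,p_L$ computes
\[
f(\bx)=\mathbf W_L\,\sigma\bigl(\cdots\sigma(\mathbf W_1\sigma(\mathbf W_0\bx+\mathbf u_0)+\mathbf u_1)\cdots\bigr)+\mathbf u_L .
\]
Its parameters are the entries of the weight matrices $\mathbf W_l$ and the shifts $\mathbf u_l$. The class $\F=\F(L,\mathbf p,s)$ consists of the networks that have at most $s$ nonzero parameters and satisfy
\begin{equation}\label{EQ:class}
\|\mathbf W_l\|_\infty+\|\mathbf u_l\|_\infty\le1\quad(0\le l\le L),\qquad \|f\|_\infty\le1,
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute entry or the sup-norm. Given a convex loss $\rho\ge0$ with $\rho(0)=0$, the RDNN estimator is any measurable choice of
\begin{equation}\label{EQ:fhat}
\widehat f\in\arg\min_{f\in\F}\frac1{nN}\sum_{i=1}^n\sum_{j=1}^N\rho\bigl(Y_{ij}-f(\bX_j)\bigr).
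\end{equation}

\section{Theoretical properties}\label{SEC:main}

\subsection{Definitions and notation}

Let $\beta>0$ and $k=\lceil\beta\rceil-1$. A function on a cube is $\beta$-H\"older if its partial derivatives up to order $k$ are bounded and those of order $k$ are H\"older continuous with exponent $\beta-k$. Every member of the H\"older balls in \cite{WC} has this property.

The composition class $\mathcal G$ consists of the real functions $g_q\circ\cdots\circ g_0$ with $g_\ell:\mathcal I_\ell^{d_\ell}\to\mathcal I_{\ell+1}^{d_{\ell+1}}$. Here the $\mathcal I_\ell$ are compact intervals, $\mathcal I_0^{d_0}=[0,1]^d$, and each coordinate of $g_\ell$ is a $\beta_\ell$-H\"older function of at most $t_\ell$ variables. Put
\[
\beta_\ell^*=\beta_\ell\prod_{k=\ell+1}^q(\beta_k\wedge1),\qquad
\theta=\min_{0\le\ell\le q}\frac{2\beta_\ell^*}{t_\ell},\qquad m=nN^\nu .
\]

Limits are taken along an arbitrary sequence of problems with $m\to\infty$. The design and the law of the errors may vary along the sequence. The functions $f_0$ and $\rho$ are fixed, and all constants and remainder bounds in the assumptions are uniform. The letter $C$ denotes constants that do not vary along the sequence.

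\subsection{Assumptions}

These are the conditions of \cite{WC}, with the same labels.
\begin{description}
\item[(A1)] $f_0\in\mathcal G$.
\item[(A2)] $L\asymp\log m$, $s\asymp m^{1/(\theta+1)}$ and $\min_{1\le l\le L}p_l\asymp m^{1/(\theta+1)}$.
\item[(A3)] $\rho$ is convex, and $\psi=\rho'$ almost everywhere.
\item[(A4)] For some $\kappa,c_1>0$, $|\psi(x+u)-\psi(x)|<c_1$ whenever $x\in\mathbb R$ and $|u|<\kappa$.
\item[(A5)] $\max_j\E|\psi(\epsilon_{1j}+u)-\psi(\epsilon_{1j})|^2=O(|u|)$ as $u\to0$.
\item[(A6)] $\E\psi(\epsilon_{1j})=0$ and $\max_j\E\psi(\epsilon_{1j})^2=O(N^{-\nu})$. Moreover, for some positive numbers $\delta_j$ bounded away from $0$ and $\infty$, $\max_j|\E\psi(\epsilon_{1j}+u)-\delta_ju|=o(|u|)$ as $u\to0$.
\end{description}
At a kink of $\rho$, the score $\psi$ takes any fixed value between the one-sided derivatives, so it is nondecreasing on $\mathbb R$. Assumption (A5) will not be used.

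\subsection{Rate of convergence}\label{SEC:rate}

\begin{theorem}\label{THM:rate}
Assume (A1)--(A4), (A6) and $\|f_0\|_\infty\le1$. For all large $m$,
\begin{equation}\label{EQ:general}
\E\|\widehat f-f_0\|_N^2\le C\left\{(nN^\nu)^{-\frac\theta{\theta+1}}+n^{-2}\right\}.
\end{equation}
If $\rho$ vanishes only at $0$, then
\begin{equation}\label{EQ:sharp}
\E\|\widehat f-f_0\|_N^2\le C(nN^\nu)^{-\frac\theta{\theta+1}}.
\end{equation}
\end{theorem}

By Markov's inequality, (\ref{EQ:sharp}) implies (\ref{EQ:WC}) for every $\nu\ge0$, with no relation between $n$ and $N$. This covers the Huber, quantile, absolute and squared losses. For the remaining losses, which vanish on an interval, (\ref{EQ:general}) implies (\ref{EQ:WC}) whenever
\begin{equation}\label{EQ:range}
n^{-2}=O\bigl(m^{-\frac\theta{\theta+1}}\log^6m\bigr).
\end{equation}
This holds if $\nu=0$, and more generally if $N^\nu=O(n^{1+2/\theta})$.

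Two situations allowed by the wording of \cite{WC} are thus left out, and the assertion is false in both. The first is $\|f_0\|_\infty>1$. If $f_0\equiv2$, then (\ref{EQ:class}) forces $\|\widehat f-f_0\|_N\ge1$, so a bound on $f_0$ must be regarded as implicit in \cite{WC}. (If the sup-norm bound in (\ref{EQ:class}) is replaced by any fixed $B\ge\|f_0\|_\infty$, only the constants in our proof change.) The second is a loss that vanishes on an interval, when (\ref{EQ:range}) fails.

\begin{proposition}\label{PROP:counter}
Let $\rho(x)=(|x|-1)_+$ and $\epsilon_{ij}=U_i$, with $U_1,\ldots,U_n$ independent and uniform on $[-1,1]$. Then (A3)--(A6) hold for every $\nu\ge0$. If (\ref{EQ:range}) fails, then every estimator violates (\ref{EQ:WC}) for some constant function $f_0$ with $|f_0|\le1$.
\end{proposition}

For instance, (\ref{EQ:range}) fails when $N=n$, $\theta=1$ and $\nu=4$.

\section{Discussion}\label{SEC:discussion}

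The proof shows that the rate $m^{-\theta/(\theta+1)}$ comes entirely from approximating $f_0$ within the budget (A2). The bound on the stochastic error is the same for every bounded class. For example, any such class with squared approximation error $O(n^{-1})$ yields risk $O(n^{-1})$.

The argument depends on the setting of (\ref{EQ:WC}): each grid point carries $n$ independent observations, the error is measured on the grid, and (A6) bounds the variance at each point. It says nothing about random designs or the error between grid points. Nor does it replace the analysis in \cite{WCS}, where the gain from $N$ comes from a condition on the largest eigenvalue of the covariance matrix.

\appendix
\section{Appendix: proofs}

\subsection{The stochastic error}

We split the loss into a linear term and a nonnegative remainder, as is customary for convex M-estimators \cite{HP,Knight}. As in Mendelson's work \cite{Men}, only the lower tail of the remainder has to be controlled.

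Put $\Delta_{ij}(v)=|\psi(\epsilon_{ij}+v)-\psi(\epsilon_{ij})|$. There are constants $a,b>0$ such that
\begin{equation}\label{EQ:ab}
\Delta_{ij}(v)\le b,\qquad a|v|\le\E\Delta_{ij}(v)\le b|v|\qquad(|v|\le4).
\end{equation}
Indeed, the first bound follows by applying (A4) a fixed number of times. Since $\psi$ is monotone and $\E\psi(\epsilon_{ij})=0$, we have $\E\Delta_{ij}(v)=|\E\psi(\epsilon_{ij}+v)|$, so (A6) gives the other two bounds on some interval $|v|\le v_0$. They extend to $|v|\le4$ with new constants, because $\Delta_{ij}(v)$ is bounded and does not decrease as $v$ moves away from $0$.

Define
\[
D_j(v)=\frac1n\sum_{i=1}^n\Delta_{ij}(v),\qquad
V_j=\int_{-2}^2\Bigl(\frac{a|v|}2-D_j(v)\Bigr)_+dv .
\]

\begin{lemma}\label{LEM:oracle}
Let $\F$ in (\ref{EQ:fhat}) be any class of functions bounded by $1$, and let $\|f_0\|_\infty\le1$. For every $f\in\F$,
\[
\E\|\widehat f-f_0\|_N^2\le C\Bigl(\|f-f_0\|_N^2+m^{-1}+\max_j\E V_j\Bigr).
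\]
\end{lemma}

\begin{proof}
Let $S_j=n^{-1}\sum_i\psi(\epsilon_{ij})$. By (A6) and independence, $\E S_j=0$ and $\E S_j^2\le C/m$. Since $\psi$ is nondecreasing,
\[
R_j(u):=\frac1n\sum_{i=1}^n\{\rho(\epsilon_{ij}+u)-\rho(\epsilon_{ij})\}
=uS_j+\int_{u\wedge0}^{u\vee0}D_j(v)\,dv .
\]
For $|u|\le2$, (\ref{EQ:ab}) gives $\E R_j(u)\le bu^2/2$. The definition of $V_j$ gives, for all $|u|\le2$ simultaneously,
\begin{equation}\label{EQ:parabola}
R_j(u)\ge uS_j+\frac a4u^2-V_j\ge\frac a8u^2-\frac2aS_j^2-V_j .
\end{equation}
The numbers $\widehat u_j=(f_0-\widehat f)(\bX_j)$ and $u_j=(f_0-f)(\bX_j)$ lie in $[-2,2]$, and $\sum_jR_j(\widehat u_j)\le\sum_jR_j(u_j)$ by (\ref{EQ:fhat}). Applying (\ref{EQ:parabola}) at $\widehat u_j$, we get
\[
\frac a8\|\widehat f-f_0\|_N^2\le\frac1N\sum_{j=1}^N\Bigl\{R_j(u_j)+\frac2aS_j^2+V_j\Bigr\}.
\]
The $u_j$ are not random, so taking expectations finishes the proof.
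\end{proof}

\begin{lemma}\label{LEM:V}
(i) $\max_j\E V_j\le Cn^{-2}$. (ii) If $\rho$ vanishes only at $0$, then $\max_j\E V_j\le Cm^{-1}\log m$ for $m\ge2$.
\end{lemma}

\begin{proof}
Let $\pi_j(v)=\Prob\{D_j(v)<a|v|/2\}$ for $0<|v|\le2$. By Fubini's theorem,
\begin{equation}\label{EQ:fubini}
\E V_j\le\frac a2\int_{-2}^2|v|\,\pi_j(v)\,dv .
\end{equation}

(i) We use Chernoff's bound. The variables $Z_i=\Delta_{ij}(v)/(2b)$ are independent and lie in $[0,1/2]$, where $e^{-z}\le1-3z/4$. Hence $\E e^{-Z_i}\le e^{-3a|v|/(8b)}$, and
\[
\pi_j(v)\le e^{na|v|/(4b)}\prod_{i=1}^n\E e^{-Z_i}\le e^{-na|v|/(8b)} .
\]
Now integrate in (\ref{EQ:fubini}).

(ii) If $N^\nu$ stays bounded, this follows from (i). Otherwise (A6) gives $\psi(\epsilon_{11})\to0$ in probability along a subsequence. As $\rho$ is convex and vanishes only at $0$, $|\psi|$ is bounded away from zero outside each neighborhood of $0$. So $\epsilon_{11}\to0$ in probability too, and $\Delta_{11}(v)\to|\psi(v)|$ in probability at each continuity point $v$ of $\psi$. Bounded convergence in (\ref{EQ:ab}) shows that the fixed function $\psi$ satisfies
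\begin{equation}\label{EQ:linear}
a|v|\le|\psi(v)|\le b|v|
\end{equation}
at its continuity points in $[-4,4]$, and hence on all of $[-3,3]$ by monotonicity. It follows that, in every problem of the sequence and for $|v|\le2$,
\begin{equation}\label{EQ:sandwich}
a|v|-2|\psi(\epsilon_{ij})|\le\Delta_{ij}(v)\le b|v|+(1+b/a)|\psi(\epsilon_{ij})| .
\end{equation}
To see this when $|\epsilon_{ij}|\le1$, apply (\ref{EQ:linear}) at $\epsilon_{ij}+v$ and use $a|\epsilon_{ij}|\le|\psi(\epsilon_{ij})|$. When $|\epsilon_{ij}|>1$ we have $|\psi(\epsilon_{ij})|\ge a$, so the left side is at most $0$ and the right side is at least $b$.

Let $\eta=\{\E\psi(\epsilon_{1j})^2\}^{1/2}$, so that $\eta^2/n\le C/m$, and consider the event $D_j(v)<a|v|/2$.
\begin{itemize}
\item If $a|v|\le8\eta$, then $D_j(v)$ has variance at most $C\eta^2/n$, by the upper bound in (\ref{EQ:sandwich}). On the event it lies at least $a|v|/2$ below its mean.
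\item If $a|v|>8\eta$, then $n^{-1}\sum_i|\psi(\epsilon_{ij})|$ has mean at most $a|v|/8$ and variance at most $\eta^2/n$. On the event it exceeds $a|v|/4$, by the lower bound in (\ref{EQ:sandwich}).
\end{itemize}
In both cases Chebyshev's inequality gives $\pi_j(v)\le\min\{1,C/(mv^2)\}$. Integrating in (\ref{EQ:fubini}) proves the claim.
\end{proof}

\subsection{The approximation error}

The networks of \cite{SH} use of order $M\log M$ parameters to reach squared error $M^{-\theta}$. Under (A2) this would cost a factor $\log^\theta m$, which is more than (\ref{EQ:WC}) allows when $\theta>6$. We therefore give a construction, whose ingredients are all known. Sawtooth multiplication and local Taylor expansion come from \cite{Y17}, and multiplication at fixed depth from \cite{PV}. The piecewise linear partition of unity is used in \cite{Y18} and \cite[Chapter~7]{PZ}. Multiplying only once per monomial appears in \cite{Lu,Nag}, trading the size of the weights for width in \cite{Nag}, and the composition step in \cite{SH}.

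\begin{lemma}\label{LEM:approx}
Assume (A1), (A2) and $\|f_0\|_\infty\le1$. For all large $m$, some $f\in\F(L,\mathbf p,s)$ satisfies $\|f-f_0\|_\infty^2\le Cm^{-\theta/(\theta+1)}$ on $[0,1]^d$.
\end{lemma}

\begin{proof}
Call a map depending on an integer $M\ge2$ \emph{small} if it is computed by a network of fixed depth, with $O(M)$ nodes and nonzero parameters, all parameters being bounded by a fixed power of $M$. The input and output dimensions are fixed, and (\ref{EQ:class}) is not yet imposed. The identity $x=\sigma(x)-\sigma(-x)$ carries a value through a layer. Hence a fixed number of small maps can be composed, added or run in parallel, and the result is small. Maxima and minima are small, since $\max(x,y)=x+\sigma(y-x)$, and so is truncation to an interval.

\medskip\noindent\textit{Step 1: for any fixed $\gamma>0$, a fixed polynomial on a fixed cube is within $O(M^{-\gamma})$ of a small map.}
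Let $\omega(x)=x(1-x)$ on $[0,1]$. Let $I$ and $T$ be piecewise linear with knots $k/M$, where $I$ agrees with $\omega$ at the knots and $T$ takes the values $0,1,0,1,\ldots$ there. Both are small, being combinations of the $\sigma(x-k/M)$, $0\le k<M$, with coefficients bounded by $2M$. Between the knots $k/M$ and $(k+1)/M$ we have $\omega(x)-I(x)=M^{-2}\omega(Mx-k)$. Since $\omega(y)=\omega(1-y)$, this says
\[
\omega=I+M^{-2}\,\omega\circ T .
\]
Iterating $r$ times shows that $\omega$ is within $M^{-2r}$ of the small map $\sum_{k=0}^{r-1}M^{-2k}I\circ T^{\circ k}$. Fix $r\ge\gamma/2$. Affine changes give $x^2$ on any fixed interval, and $4xy=(x+y)^2-(x-y)^2$ gives products. A polynomial requires a fixed number of sums and products. These operations are Lipschitz on bounded sets, so the total error is $O(M^{-\gamma})$.

\medskip\noindent\textit{Step 2: a $\beta$-H\"older function $g$ on a cube in $\mathbb R^t$ is within $O(M^{-\beta/t})$ of a small map.}
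Rescale the cube to $[0,1]^t$ and put $J=\lceil M^{1/t}\rceil$. For each of the $O(M)$ points $\bz\in\{0,\ldots,J\}^t$, let
\[
\phi_\bz(\bx)=\Bigl(1-\max_k(Jx_k-z_k)_+-\max_k(z_k-Jx_k)_+\Bigr)_+ .
\]
This is a network of fixed size with parameters $O(J)$, and it vanishes unless $\|\bx-\bz/J\|_\infty<1/J$. Its value is the length of the set of $\tau\in[0,1)$ such that $\lfloor Jx_k+\tau\rfloor=z_k$ for all $k$. Therefore $\sum_\bz\phi_\bz=1$ on $[0,1]^t$.

Write the Taylor polynomial of $g$ at $\bz/J$ as $P_\bz(\bx)=\sum_{|\alpha|<\beta}c_{\bz,\alpha}\bx^\alpha$. Its coefficients are bounded uniformly in $\bz$ and $M$, and $|g(\bx)-P_\bz(\bx)|\le C\|\bx-\bz/J\|_\infty^\beta$. Hence $g$ is within $CJ^{-\beta}$ of
\[
\sum_\bz\phi_\bz(\bx)P_\bz(\bx)=\sum_{|\alpha|<\beta}\bx^\alpha H_\alpha(\bx),
\qquad H_\alpha=\sum_\bz c_{\bz,\alpha}\phi_\bz .
\]
The maps $H_\alpha$ are small and uniformly bounded on the cube, and $\sum_\alpha\bx^\alpha H_\alpha$ is a fixed polynomial in $\bx$ and the $H_\alpha$. Apply Step 1 with $\gamma=\beta/t$.

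\medskip\noindent\textit{Step 3: composition.}
Approximate each coordinate of $g_\ell$ by Step 2 and truncate it to $\mathcal I_{\ell+1}$, which does not increase the error. Call the resulting map $h_\ell$, and let $e_\ell$ be the uniform distance between $h_\ell\circ\cdots\circ h_0$ and $g_\ell\circ\cdots\circ g_0$. With $e_{-1}=0$, the H\"older continuity of $g_\ell$ gives
\[
e_\ell\le CM^{-\beta_\ell/t_\ell}+Ce_{\ell-1}^{\beta_\ell\wedge1},
\qquad\text{so}\qquad
e_q\le C\sum_{\ell=0}^qM^{-\beta_\ell^*/t_\ell}\le CM^{-\theta/2}.
\]
A last truncation to $[-1,1]$ gives a small map $f$ with $\|f\|_\infty\le1$ and $\|f-f_0\|_\infty^2\le CM^{-\theta}$.

\medskip\noindent\textit{Step 4: membership in $\F$.}
Suppose that the network for $f$ has $L_0$ hidden layers and parameters bounded by $M^{k-1}$, where $k\ge1$ is a fixed integer. Multiply $\mathbf W_l$ by $M^{-k}$ and $\mathbf u_l$ by $M^{-k(l+1)}$. All parameters are now at most $1/2$ in absolute value. By the homogeneity of $\sigma$, the output becomes $y=M^{-k(L_0+1)}f$. Replace the output node by the two hidden nodes $\sigma(y)$ and $\sigma(-y)$.

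A nonnegative value is multiplied by $M$ if we copy it to $M$ nodes and add the copies. This takes two layers, $2M$ unit weights and no shifts. Do so $k(L_0+1)$ times for both nodes, copy the two results forward until there are $L$ hidden layers, and output their difference. This is possible for large $m$, since $L\to\infty$.

The new network computes $f$ and satisfies (\ref{EQ:class}). It has at most $CM$ nodes per layer and at most $CM+2L$ nonzero parameters. Take $M=\lfloor cm^{1/(\theta+1)}\rfloor$ with a sufficiently small constant $c>0$, and give unused nodes zero parameters. Then $f\in\F(L,\mathbf p,s)$ for large $m$ by (A2), and Step 3 gives the stated error.
\end{proof}

\subsection{Proof of Theorem \ref{THM:rate}}

Insert the network of Lemma~\ref{LEM:approx} into Lemma~\ref{LEM:oracle}. Since $m^{-1}\log m=O(m^{-\theta/(\theta+1)})$, the two parts of Lemma~\ref{LEM:V} give (\ref{EQ:general}) and (\ref{EQ:sharp}), respectively. \qed

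\subsection{Proof of Proposition \ref{PROP:counter}}

The score $\psi(x)=\operatorname{sign}(x)\mathbb I(|x|>1)$ is bounded, and $\psi(U_1)=0$. For $|u|\le2$ we have $\E\psi(U_1+u)=u/2$ and $\E\psi(U_1+u)^2=|u|/2$. Thus (A3)--(A6) hold for every $\nu$.

When $f_0\equiv\mu$, the data reduce to a uniform point of the cube $[\mu-1,\mu+1]^n$. As $\mu$ runs through $[-1,1]$, each of the $n$ leading faces of this cube sweeps out volume $2^n$, so the cubes together cover volume $2^n(n+1)$. Let $\widetilde f$ be any estimator. For given data, the values of $\mu$ with $\|\widetilde f-\mu\|_N\le1/(4n)$ lie in an interval of length $1/(2n)$. By Fubini's theorem,
\[
\int_{-1}^1\Prob_\mu\Bigl\{\|\widetilde f-\mu\|_N\le\frac1{4n}\Bigr\}\,d\mu\le\frac{n+1}{2n}\le1 .
\]
If (\ref{EQ:range}) fails, the rate in (\ref{EQ:WC}) is $o(n^{-2})$ along a subsequence. If $\widetilde f$ satisfied (\ref{EQ:WC}) for every $\mu\in[-1,1]$, the integral would tend to $2$ along that subsequence by bounded convergence, a contradiction. \qed

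\end{document}
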